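# A Short Convergence Proof for the Line Search Exact Penalty Method with Steering Rules

Claude

*Autonomous unpublished manuscript*

**Abstract**

Byrd, Lopez-Calva and Nocedal analyzed a line search SQP method whose penalty parameter is chosen by steering rules. This paper gives a short proof of their global convergence theorem, assuming continuous first derivatives, bounded iterates, and bounded, uniformly positive definite Hessian approximations. The proof rests on two elementary lemmas, one about the quadratic subproblem and one about the line search. When the penalty parameter is unbounded, it requires the steering constant $\epsilon_1$ to be less than one, as does the original proof. The original statement also admits $\epsilon_1=1$. An example shows that this case is false in general, and it is shown to hold if the penalty parameter is raised by repeated multiplication by a fixed factor.

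## 1 Introduction

Exact penalty SQP methods can compute a step even when the linearized constraints are inconsistent [7], but their behavior depends on the choice of the penalty parameter. Steering rules [5] make this choice by comparing the step with the solution of a linear feasibility problem. Byrd, Lopez-Calva and Nocedal [4] adapted these rules to a line search method. Their main result, Theorem 3.12, assumes smooth functions, bounded iterates, and bounded, uniformly positive definite Hessian approximations. It states that if the penalty parameter remains bounded, then every limit point is a KKT point or an infeasible stationary point. Otherwise, some limit point is an infeasible stationary point, or is feasible and violates the Mangasarian-Fromovitz constraint qualification (MFCQ). All our references to [4] are to the version of January 11, 2009.

The proof in [4] passes through nine auxiliary results. It analyzes the line search twice, once for bounded and once for unbounded penalty parameters. Its longest part, Lemmas 3.9–3.11, shows that near an MFCQ point a large penalty parameter forces the step to satisfy the linearized constraints. This is done by constructing three perturbations of the step, for inactive inequalities, active inequalities and equalities.

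In this paper we replace these constructions with one identity. The predicted reduction, divided by the penalty parameter, is the sum of a complementarity residual and a stationarity residual. When it tends to zero at a feasible limit point, that point satisfies the Fritz John conditions, and the multiplier of the objective is the limit of the reciprocal of the penalty parameter. The KKT conclusion and the failure of MFCQ are therefore two cases of the same equation. We need no local analysis near MFCQ points, no limiting quadratic programs and no results from the theory of exact penalty functions, and the line search is examined only once.

Several ingredients are known. The scaled merit function and the comparison with the linear programming step are taken from the proof of Lemma 3.8 in [4], and are derived again below. Obtaining Fritz John multipliers as limits of normalized penalty multipliers is classical [8, 1]. The closest work after [4] is that of Burke, Curtis and Wang [2] and Burke, Curtis, Wang and Wang [3], who use subproblem multipliers to reach similar conclusions for other penalty SQP methods. Our identity is a form of the subproblem duality used in [3]. There, however, the quadratic term stays positive definite as the weight on the objective vanishes, which bounds the steps. In the method of [4] the corresponding term tends to zero. Oztoprak and Byrd [9] obtain bounded steps by changing the subproblem, and Dolgopolik [6] studies steering rules for difference-of-convex problems. We know of no shorter published proof for the method of [4] itself.

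The statement in [4] needs one correction. The algorithm admits any steering constant $\epsilon_1\in(0,1]$, but the analysis of unbounded penalty parameters divides by $1-\epsilon_1$; see [4, (3.34)]. That part of the theorem is false for $\epsilon_1=1$. We prove all the remaining cases.

The algorithm is recalled in Section 2 and the theorem is proved in Section 3. Section 4, which is not needed for that proof, treats the value $\epsilon_1=1$.

## 2 The Line Search Penalty Method

We consider the problem

$$\text{minimize } f(x)\quad\text{subject to}\quad c_i(x)\le 0,\ \ i\in\mathcal I,\qquad c_i(x)=0,\ \ i\in\mathcal E, \tag{2.1}$$

where $x\in\mathbb R^n$ and the index sets are finite. (In the notation of [4], $c_i=-g_i$ for $i\in\mathcal I$ and $c_i=h_i$ for $i\in\mathcal E$.) Let $\Lambda$ be the box of vectors $\lambda$ with $\lambda_i\in[0,1]$ for $i\in\mathcal I$ and $\lambda_i\in[-1,1]$ for $i\in\mathcal E$, and define

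$$N(z)=\sum_{i\in\mathcal I}\max\{z_i,0\}+\sum_{i\in\mathcal E}|z_i|=\max_{\lambda\in\Lambda}\lambda^Tz. \tag{2.2}$$

The constraint violation is $v(x)=N(c(x))$, and the penalty function is $\phi_\pi=f+\pi v$. We write $A(x)$ for the Jacobian of $c$. The subscripts $k$ and $*$ on $f,\nabla f,c,A,v$ indicate evaluation at $x_k$ and $x_*$.

Given an iterate $x_k$ and a symmetric positive definite matrix $W_k$, the method uses the models

$$m_k(d)=N(c_k+A_kd),\qquad Q_k(d)=\nabla f_k^Td+\tfrac12d^TW_kd,\qquad q_k^\pi(d)=f_k+Q_k(d)+\pi m_k(d).$$

Let $d_k(\pi)$ be the unique minimizer of $q_k^\pi$, and let $d_k^{\rm LP}$ minimize $m_k(d)$ subject to $\|d\|_\infty\le\Delta_k$. We measure the reductions predicted by these two steps by

$$\delta_k(\pi)=\frac{q_k^\pi(0)-q_k^\pi(d_k(\pi))}{\pi},\qquad \ell_k=v_k-m_k(d_k^{\rm LP}). \tag{2.3}$$

These quantities are defined for every $k$, whether or not the algorithm computes them, and they satisfy $\delta_k(\pi)\ge0$ and $0\le\ell_k\le v_k$. In this notation the method of [4] is as follows.

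**Algorithm I**

Choose $x_1$, $\pi_1>0$, $\rho>0$, $0<\epsilon_2<\epsilon_1\le1$, $\tau,\eta\in(0,1)$ and $0<\Delta_{\min}\le\Delta_1\le\Delta_{\max}$. For $k=1,2,\dots$

1. Compute $d_k(\pi_k)$. Stop if $d_k(\pi_k)=0$ and $v_k=0$.

2. If $m_k(d_k(\pi_k))=0$, keep $\pi_+=\pi_k$ and skip to Step 6.

3. Compute $d_k^{\rm LP}$. Stop if $v_k>0$ and $\ell_k=0$.

4. (a) If $m_k(d_k^{\rm LP})=0$, choose $\pi_+\ge\pi_k+\rho$ with $m_k(d_k(\pi_+))=0$.

   (b) Otherwise, consider the test
   $$v_k-m_k(d_k(\pi))\ge\epsilon_1\ell_k. \tag{2.4}$$
   If $\pi_k$ passes it, keep $\pi_+=\pi_k$. If not, choose any $\pi_+\ge\pi_k+\rho$ that passes it.

5. If $\pi_+$ fails the test
   $$\delta_k(\pi)\ge\epsilon_2\ell_k, \tag{2.5}$$
   raise it by at least $\rho$ to a value that passes.

6. With $d_k=d_k(\pi_+)$, take as $\alpha_k$ the largest $\alpha\in\{1,\tau,\tau^2,\dots\}$ for which
   $$\phi_{\pi_+}(x_k)-\phi_{\pi_+}(x_k+\alpha d_k)\ge\eta\,\alpha\,\pi_+\delta_k(\pi_+). \tag{2.6}$$

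7. Choose $\Delta_{k+1}\in[\Delta_{\min},\Delta_{\max}]$, and put $\pi_{k+1}=\pi_+$, $x_{k+1}=x_k+\alpha_kd_k$.

## 3 Convergence Analysis

Throughout this section we suppose, as in the theorem of [4], that Algorithm I generates an infinite sequence of iterates. We also assume the following.

**Assumptions I.**

A1. The iterates lie in a compact set $X$. The functions $f$ and $c$ are differentiable on an open set containing $X$, and their first derivatives are continuous at each point of $X$.

A2. There are constants $0<\mu_{\min}\le\mu_{\max}$ such that the eigenvalues of every $W_k$ lie in $[\mu_{\min},\mu_{\max}]$.

In [4] the functions are twice differentiable on a bounded set containing the iterates (and, tacitly, their limit points). This implies A1, with $X$ the closure of $\{x_k\}$. By A1, the sequences $f_k$, $\nabla f_k$, $c_k$ and $A_k$ are bounded.

A point $x_*$ is *stationary for $v$* if all directional derivatives of $v$ at $x_*$ are nonnegative. If also $v_*>0$, it is an *infeasible stationary point*. A feasible point $x_*$ satisfies *MFCQ* if the gradients $\nabla c_i(x_*)$, $i\in\mathcal E$, are linearly independent, and some vector $w$ orthogonal to them has $\nabla c_i(x_*)^Tw<0$ for all active inequalities $i$.

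The first lemma contains everything we need to know about the subproblem.

**Lemma 3.1** *There is a constant $C>0$ such that, for every $k$ and every $\pi>0$, the step $d=d_k(\pi)$ satisfies*

$$\ell_k-\frac C\pi\ \le\ \delta_k(\pi)\ \le\ v_k-m_k(d)+\frac{C-\|d\|}{\pi}, \tag{3.1}$$

*and hence*

$$\|d\|\le 2C+\pi\,[m_k(d_k^{\rm LP})-m_k(d)]. \tag{3.2}$$

*Moreover, there is a multiplier $\lambda\in\Lambda$ such that*

$$\nabla f_k+W_kd+\pi A_k^T\lambda=0,\qquad \lambda^T(c_k+A_kd)=m_k(d), \tag{3.3}$$

$$\delta_k(\pi)=(v_k-\lambda^Tc_k)+\frac{d^TW_kd}{2\pi}. \tag{3.4}$$

*Both terms on the right of (3.4) are nonnegative, and $\|\lambda\|_\infty=1$ if $m_k(d)>0$.*

**Proof.** By Assumptions I we can choose $C$, independent of $k$, so that $Q_k(p)\ge\|p\|-C$ for all $p$, and $Q_k(p)\le C$ whenever $\|p\|_\infty\le\Delta_{\max}$. By definition,

$$\delta_k(\pi)=\max_p\,\{v_k-m_k(p)-Q_k(p)/\pi\},$$

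and the maximum is attained at $p=d$. Taking $p=d_k^{\rm LP}$ and $p=d$ gives the two sides of (3.1). Comparing these sides gives (3.2).

Finite convex functions obey the subdifferential sum rule and the chain rule for affine maps, and $\partial N(z)$ is the set of maximizers in (2.2) [10, Theorems 23.8, 23.9 and Corollary 23.5.3]. Thus (3.3) is the optimality condition $0\in\partial q_k^\pi(d)$. It yields

$$m_k(d)=\lambda^Tc_k-(\nabla f_k^Td+d^TW_kd)/\pi,$$

and substituting this into $\delta_k(\pi)=v_k-m_k(d)-Q_k(d)/\pi$ gives (3.4). Finally, (2.2) shows that $\lambda^Tc_k\le v_k$, and that $|\lambda_i|=1$ for every linearized constraint that $d$ violates. □

The second lemma is the usual backtracking argument, applied to $\phi_\pi/\pi$ so that it holds whether or not $\{\pi_k\}$ is bounded.

**Lemma 3.2** *If $x_k\to x_*$ and $d_k$ is bounded along an infinite index set $\mathcal K$, then $\delta_k(\pi_{k+1})\to0$ along $\mathcal K$.*

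**Proof.** Write $\delta_k=\delta_k(\pi_{k+1})$ and $\psi_k=(f_k-\inf_jf_j)/\pi_k+v_k\ge0$. Since $\pi_{k+1}\ge\pi_k$, condition (2.6) gives

$$\psi_k-\psi_{k+1}\ge\frac{\phi_{\pi_{k+1}}(x_k)-\phi_{\pi_{k+1}}(x_{k+1})}{\pi_{k+1}}\ge\eta\,\alpha_k\delta_k$$

for all $k$. Hence $\alpha_k\delta_k\to0$.

Suppose that $\delta_k\ge\zeta>0$ on an infinite subset of $\mathcal K$. Along this subset $\alpha_k\to0$, so for large $k$ the steplength $t_k=\alpha_k/\tau$ violates (2.6). By A1 and the mean value theorem, the errors in the linearizations of $f$ and $c$ at $x_k+t_kd_k$ are $o(t_k)$. The term $t_k^2d_k^TW_kd_k$ is also $o(t_k)$. Since $N$ is Lipschitz continuous and $\pi=\pi_{k+1}\ge\pi_1$, we obtain

$$\eta\,t_k\delta_k>\frac{\phi_\pi(x_k)-\phi_\pi(x_k+t_kd_k)}{\pi}=\frac{q_k^\pi(0)-q_k^\pi(t_kd_k)}{\pi}+o(t_k)\ge t_k\delta_k+o(t_k),$$

where the last step uses the convexity of $q_k^\pi$. Thus $(1-\eta)\zeta\le o(1)$, a contradiction. □

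We now prove the theorem of Byrd, Lopez-Calva and Nocedal.

**Theorem 3.3** *Let $\{x_k\}$ be an infinite sequence generated by Algorithm I under Assumptions I.*

*(a) If $\{\pi_k\}$ is bounded, then every limit point of $\{x_k\}$ is a KKT point of (2.1) or an infeasible stationary point.*

*(b) If $\pi_k\to\infty$ and $\epsilon_1<1$, then some limit point of $\{x_k\}$ is an infeasible stationary point or a feasible point at which MFCQ fails. In fact, this is true of every limit point of the subsequence on which $\pi_{k+1}>\pi_k$.*

**Proof.** In case (a), $\pi_k$ equals a constant $\bar\pi$ for large $k$, because each increase is at least $\rho$. In case (b), the subsequence in question is infinite and bounded, so it has a limit point.

Let $x_k\to x_*$ along an index set $\mathcal K$ on which $\pi_{k+1}=\pi_k=\bar\pi$ in case (a), and $\pi_{k+1}>\pi_k$ in case (b). Let $\lambda_k$ be the multiplier of $d_k(\pi_k)$ given by Lemma 3.1. Since $\Lambda$ is compact, we may assume that $\lambda_k\to\lambda_*\in\Lambda$. All limits are taken along $\mathcal K$.

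*Part (i): $x_*$ is stationary for $v$.* It suffices to show that $\ell_k\to0$. Indeed, $m_k(p)\ge v_k-\ell_k$ whenever $\|p\|_\infty\le\Delta_{\min}$. In the limit this gives $N(c_*+A_*p)\ge v_*$, and so $v(x_*+p)\ge v_*+o(\|p\|)$.

In case (a), the steps $d_k$ are bounded by (3.2), since $m_k(d_k^{\rm LP})\le v_k$. Lemma 3.2 gives $\delta_k(\bar\pi)\to0$, and then $d_k\to0$ by (3.4). As the penalty parameter is not raised, either $m_k(d_k)=0$ or $\bar\pi$ passes (2.4). In both situations $\epsilon_1\ell_k\le v_k-m_k(d_k)\to0$.

In case (b), we split $\mathcal K$ into two sets and ignore either one if it is finite. At the indices with $m_k(d_k^{\rm LP})=0$, we have $\|d_k\|\le2C$ by (3.2). Hence (3.1) and Lemma 3.2 give

$$\ell_k\le\delta_k(\pi_{k+1})+C/\pi_{k+1}\to0. \tag{3.5}$$

At the other indices, the parameter is raised because $\pi_k$ fails (2.4) or (2.5). By (3.1), the left sides of both tests are at least $\ell_k-2C/\pi_k$, while their right sides are at most $\epsilon_1\ell_k$. Therefore

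$$(1-\epsilon_1)\ell_k<2C/\pi_k\to0. \tag{3.6}$$

This completes Part (i), and proves the theorem when $x_*$ is infeasible.

*Part (ii): the case $v_*=0$.* We have $\delta_k(\pi_k)\to0$. This was shown above in case (a), and in case (b) it follows from the bound $\delta_k(\pi_k)\le v_k+C/\pi_k$ given by (3.1). Hence both terms in (3.4) tend to zero. The first gives $\lambda_*^Tc_*=0$. The second gives $d_k(\pi_k)/\pi_k\to0$, by A2 and because $\pi_k\ge\pi_1$. Dividing the first equation of (3.3) by $\pi_k$ and taking limits, we find that

$$\sigma\nabla f_*+A_*^T\lambda_*=0,\qquad\lambda_*^Tc_*=0,\qquad\text{where }\ \sigma=\lim 1/\pi_k. \tag{3.7}$$

Since $x_*$ is feasible and $\lambda_*\in\Lambda$, the second equation means that $\lambda_*$ vanishes on the inactive inequalities.

In case (a), $\sigma=1/\bar\pi$, and (3.7) says that $x_*$ is a KKT point with multiplier $\bar\pi\lambda_*$.

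In case (b), $\sigma=0$. By Step 2, the parameter is raised only if $m_k(d_k(\pi_k))>0$, so $\|\lambda_*\|_\infty=1$ by Lemma 3.1. If MFCQ held at $x_*$ with direction $w$, the equation $\lambda_*^TA_*w=0$ would force $\lambda_*$ to vanish on the active inequalities. The equation $A_*^T\lambda_*=0$ and the independence of the equality gradients would then give $\lambda_*=0$. Thus MFCQ fails at $x_*$. □

## 4 The Endpoint $\epsilon_1=1$

The restriction $\epsilon_1<1$ was used only in (3.6). We first show that it cannot be dropped from part (b).

**Example 1.** Write $x=(u,y)$ and consider the problem

$$\text{minimize } 0\quad\text{subject to}\quad u=0,\qquad 1+\tfrac12y^2=0.$$

There are no feasible points, and the only stationary point of $v=|u|+1+\frac12y^2$ is the origin. We run Algorithm I from $x_1=(\frac14,\frac12)$ with

$$W_k=I,\qquad \Delta_k=\pi_1=\rho=\epsilon_1=1,\qquad \epsilon_2=\tfrac12,\qquad\tau=\tfrac14,$$

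and any $\eta\in(0,1)$. We claim that the algorithm admits the sequence

$$\pi_{k+1}=y_k^{-2}-1,\qquad \alpha_k=y_k^2,\qquad u_{k+1}=(1-y_k^2)\,u_k,\qquad y_{k+1}=y_k^3. \tag{4.1}$$

Dropping the subscript on $u$ and $y$, assume inductively that $0<u\le\frac14$, that $y\le\frac12$ is an integer power of $\frac12$, and that $1\le\pi_k<1/y$. Both subproblems are separable. We have $d_k^{\rm LP}=(-u,-1)$, $m_k(d_k^{\rm LP})>0$ and $\ell_k=u+y$. For $1\le\pi\le y^{-2}$ we have $d_k(\pi)=(-u,-\pi y)$, $m_k(d_k(\pi))>0$, and

$$v_k-m_k(d_k(\pi))=u+\pi y^2,\qquad\delta_k(\pi)=u-\frac{u^2}{2\pi}+\frac{\pi y^2}{2}.$$

Thus Step 4(b) is reached, and in this range of $\pi$ the test (2.4) holds exactly when $\pi y\ge1$. It fails for $\pi_k$. The value $\pi_+=y^{-2}-1$ is admissible, because $\pi_+\ge1/y+1>\pi_k+\rho$. Step 5 leaves this value unchanged, since $\delta_k(\pi_+)\ge\frac12(u+y)$.

For $\alpha\in(0,1]$, the line search condition (2.6) reads

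$$u+\pi_+y^2\,(1-\tfrac12\alpha\pi_+)\ge\eta\,\delta_k(\pi_+),$$

where $\pi_+y^2=1-y^2\in[\frac34,1)$. The steplength $\alpha=y^2$ is a power of $\tau$. It satisfies the condition, because $\alpha\pi_+<1$ makes the left side at least $\delta_k(\pi_+)$. Every larger trial steplength has $\alpha\pi_+\ge3$ and is rejected, because the left side is then at most $\frac14-\frac38<0$. This proves (4.1). Since $\pi_{k+1}y_{k+1}=y-y^3<1$, the induction continues.

It follows that $\pi_k\to\infty$ and $y_k\to0$. Since $\sum_ky_k^2\le\sum_k4^{-k}=\frac13$, the sequence $u_k$ decreases to a limit $u_*\ge\frac14(1-\frac13)=\frac16$. All the assumptions of [4] hold, yet the only limit point $(u_*,0)$ is neither feasible nor stationary for $v$. □

The example exploits the freedom in Step 4(b) to choose a value far larger than necessary. The next result shows that limiting this freedom restores the theorem. It applies, for instance, if the parameter is multiplied by 10 until (2.4) first holds.

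**Proposition 4.1** *Theorem 3.3(b) also holds for $\epsilon_1=1$, provided there is a constant $\gamma$ with the following property: whenever Step 4(b) raises the parameter, it selects $\pi_+\le\gamma\pi'$ for some $\pi'>0$ that fails (2.4).*

**Proof.** We need only replace (3.6), that is, show that $\ell_k\to0$ along the indices of $\mathcal K$ with $m_k(d_k^{\rm LP})>0$. Where Step 5 raises the parameter, some $\pi\ge\pi_k$ fails (2.5), and (3.1) gives $(1-\epsilon_2)\ell_k<C/\pi_k\to0$.

At the remaining indices the increase comes from Step 4(b) alone, so $\pi_{k+1}\le\gamma\pi'$. Let $d'=d_k(\pi')$. Failure of (2.4) means that $m_k(d')>m_k(d_k^{\rm LP})$, so $\|d'\|\le2C$ by (3.2). By (3.3), the vector $-(\nabla f_k+W_kd')/\pi'$ is a subgradient of $m_k$ at $d'$. Together with the optimality of $d_k$, this gives

$$Q_k(d_k)-Q_k(d')\le\pi_{k+1}\,[m_k(d')-m_k(d_k)]\le\gamma\,\|\nabla f_k+W_kd'\|\,\|d_k-d'\|.$$

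The left side grows quadratically in $\|d_k\|$ and the right side at most linearly, with constants independent of $k$. Hence $d_k$ is bounded along these indices, and (3.5) applies. □

## 5 Final Remarks

We have derived the convergence theorem of [4] from the two-sided bound (3.1), the identity (3.4) and one backtracking argument. The only case excluded, part (b) with $\epsilon_1=1$ and unrestricted increases of the penalty parameter, is false. The proof uses no second derivatives. It also never uses the fact that the accepted step satisfies (2.5), so Theorem 3.3 remains true if Step 5 is removed from the algorithm.
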